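\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fbar}{\overline{F}}

\title{Optimal Magnitude and Propensity by Expanding a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faugeras and Pag\`es summarize a non-negative loss $X$ by the law
$(1-p)\delta_0+p\delta_m$ that is nearest to it in the quadratic
Wasserstein distance. We give a short, self-contained proof of their
existence and characterization theorem: if $0<\E[X^2]<\infty$, an optimal
pair $(m,p)$ with $p\in(0,1]$ exists, and every optimal pair satisfies
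$m=\E[X\mid X>m/2]$, $p=P(X>m/2)$ and $P(X=m/2)=0$. All three properties
follow from the fact that $m^2p$ takes the same value at all optimal
pairs. The tools are dominated convergence and the vertex of a parabola.
The value $p=1$ cannot be excluded in general, but it does not occur when
$0$ is in the support of $X$. We also give a short proof of uniqueness when,
in addition, $X$ has a density $f$ with $x^3f(x)$ unimodal, which weakens
the original assumption of strict log-concavity.
\end{abstract}

{\small\noindent\textbf{Keywords:} magnitude-propensity; Wasserstein
distance; constrained quantization; stop-loss transform.}

\section{Introduction and outline}

An insurer wants to know how large a loss is apt to be, and also how likely
it is to occur. \citet{FP} answer both questions by projecting the law of a
square-integrable loss $X\ge0$, in the Wasserstein distance $W_2$, on the
laws with mass $p$ at a point $m$ and the remaining mass at zero. Their main
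result, Theorem~3.5,\footnote{All numbering, and all comments on the
statements and proofs of that paper, refer to the arXiv version of May 2021,
not to the later journal version.} states that a projection exists, that its
threshold $a=m/2$ solves $2a=\E[X\mid X>a]$, that $p=P(X>a)$, and that $X$
has no atom at $a$. No regularity of the law is required. Their Theorem~3.6
adds uniqueness for a class of densities. \citet{BGMO} have since extended
the construction to three points, and \citet{NP} study two free levels under
a convex loss.

The original proof passes to a quantization problem and takes existence from
the compactness results of that theory. It then differentiates the
distortion $\E[X^2\wedge(X-m)^2]$. Atoms of $X$ create corners in this
function, so a calculus of Bouligand derivatives is developed first
(Lemma~3.3 and Corollary~3.4 there).

The idea of this note is to keep the variable $p$ instead of eliminating it.
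For fixed $p$, the transport cost is a quadratic polynomial in $m$, whatever
the law of $X$. Its value at the vertex is $\E[X^2]-m^2p$, so an optimal
magnitude is compatible with only one propensity. But $P(X>m/2)$ and
$P(X\ge m/2)$ are both compatible with it. This gives at once the value of
$p$, the absence of an atom and the threshold equation. We need no
derivative of the distortion, no result of quantization theory, no quantile
formula for $W_2$, and not even the existence of optimal couplings.

Section~\ref{sec:problem} sets up the problem and shows on two examples how
the theorem has to be read: $p=1$ must be allowed, and the threshold equation
is in general only a necessary condition. Section~\ref{sec:theory} proves
the main theorem, then uniqueness for densities with $x^3f(x)$ unimodal, and
discusses the origin of the ideas used. Section~\ref{sec:conclusion}
concludes.

\section{The magnitude-propensity problem}\label{sec:problem}

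\subsection{Mass transportation to a law carried by $\{0,m\}$}

Throughout, $X\ge0$ has law $P^X$ and satisfies $0<\E[X^2]<\infty$. This
covers every square-integrable loss whose support has at least two points,
which is the setting of \citet{FP}. For $m\ge0$ and $p\in[0,1]$, put
$\nu_{m,p}=(1-p)\delta_0+p\delta_m$. This is the law of $mB$, where $B$ is a
Bernoulli variable with parameter $p$. By the definition of $W_2$,
\begin{equation}\label{eq:D}
D(m,p):=W_2^2(P^X,\nu_{m,p})=\inf\E[(X-mB)^2],
\end{equation}
where the infimum runs over all joint laws of $(X,B)$ with marginals $P^X$
and Bernoulli$(p)$.

\begin{definition}
A magnitude-propensity pair $(m,p)$ is optimal if it minimizes $D$ over
$[0,\infty)\times[0,1]$.
\end{definition}

The \emph{threshold equation} is
\begin{equation}\label{eq:threshold}
2a=\E[X\mid X>a],
\end{equation}
and its solutions are understood to satisfy $a>0$ and $P(X>a)>0$.

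\subsection{Two examples that delimit the statement}

Definition~2.1 of \citet{FP} uses the smaller family
\[
\mathcal A_0=\{\nu_{m,p}:\ m>0,\ 0<p<1\},
\]
whereas their existence proof minimizes over $m$ with no restriction on $p$.
The distinction matters. Both examples below use Theorem~\ref{thm:main},
which treats the two families.

\begin{example}[The propensity can equal one]\label{ex:one}
Let $X$ be uniform on $[2,3]$. A solution of \eqref{eq:threshold} has
$2a\le3$, hence $X>a$ a.s.\ and $2a=\E[X]=5/2$. The only optimal pair is
$(5/2,1)$, and the infimum over $\mathcal A_0$ is not attained. Thus
existence, read literally in $\mathcal A_0$, is false without a further
assumption.
\end{example}

\begin{example}[A solution need not be optimal]\label{ex:two}
Let $X$ be uniform on $\{0,2,5\}$. The solutions of \eqref{eq:threshold} are
$7/4$ and $5/2$, and neither is an atom. The quantity $a\,\E[(X-a)_+]$ equals
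$49/24$ at the first and $50/24$ at the second, so only the second gives an
optimal pair.
\end{example}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Two expansions of the objective function}

Let $K(p)=\sup\E[XB]\in[0,\E[X]]$, the supremum being over the joint laws in
\eqref{eq:D}. Since $(X-mB)^2=X^2-2mXB+m^2B$, we have
\begin{equation}\label{eq:parabola}
D(m,p)=\E[X^2]-2mK(p)+m^2p.
\end{equation}
We shall not need the value of $K(p)$.

For $m=2a$, the same square equals $X^2-4a(X-a)B$. Now $(X-a)B\le(X-a)_+$,
with equality for $B=\one_{X>a}$ and for $B=\one_{X\ge a}$. Hence, with
\[
g(a):=a\,\E[(X-a)_+],\qquad a\ge0,
\]
we have
\begin{equation}\label{eq:bound}
\begin{gathered}
D(2a,p)\ge\E[X^2]-4g(a),\\
\text{with equality for $p=P(X>a)$ and for $p=P(X\ge a)$.}
\end{gathered}
\end{equation}

\subsection{Existence and characterization}

\begin{theorem}\label{thm:main}
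Let $X\ge0$ satisfy $0<\E[X^2]<\infty$.
\begin{enumerate}
\item[i)] An optimal pair exists.
\item[ii)] The optimal pairs are exactly the pairs
\[
m_X=2a,\qquad p_X=P(X>a),
\]
where $a$ maximizes $g$. Every such $a$ solves \eqref{eq:threshold} and
satisfies $P(X=a)=0$.
\item[iii)] The minimizers of $W_2(P^X,\cdot)$ over $\mathcal A_0$ are
exactly the laws given by the optimal pairs with $p_X<1$. If
$P(X\le\E[X]/2)>0$, in particular if $0$ is in the support of $P^X$, every
optimal pair has $p_X<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Since $0\le a(X-a)_+\le X^2$, dominated convergence shows that $g$ is
continuous and tends to $0$ at infinity. Also $g(0)=0$, and $g(a)>0$ for
small $a>0$. So $g$ attains a maximum $M>0$. By \eqref{eq:bound}, the minimum
of $D$ is $\E[X^2]-4M$, and for each maximizer $a$ of $g$ it is attained at
both
\begin{equation}\label{eq:both}
(2a,P(X>a))\quad\text{and}\quad(2a,P(X\ge a)).
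\end{equation}

ii) Let $(2a,p)$ be any optimal pair. By \eqref{eq:bound}, $g(a)=M$, so
$a>0$. The polynomial $m\mapsto D(m,p)$ in \eqref{eq:parabola} is minimal at
the interior point $m=2a$. Therefore $K(p)=2ap$ and
$D(2a,p)=\E[X^2]-4a^2p$, that is,
\begin{equation}\label{eq:key}
a^2p=M.
\end{equation}
This holds for every optimal pair, hence also for the two pairs
\eqref{eq:both}. Thus
\[
p=P(X>a)=P(X\ge a)=M/a^2>0.
\]
It follows that $P(X=a)=0$ and that
\[
\E[X-a\mid X>a]=\frac{g(a)/a}{M/a^2}=a,
\]
which is \eqref{eq:threshold}.

iii) By ii), an optimal law either lies in $\mathcal A_0$ or equals
$\delta_m$ with $m>0$. As $W_2(\nu_{m,p},\delta_m)=m\sqrt{1-p}\to0$ when
$p\uparrow1$, restricting to $\mathcal A_0$ does not change the infimum. This
proves the first claim. If $p_X=1$, then $X>a$ a.s.\ and
\eqref{eq:threshold} gives $a=\E[X]/2$, which proves the second.
\end{proof}

\begin{remark}[On the ingredients]
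Minimizing in each variable with the other fixed corresponds to the centroid
and nearest neighbour conditions of \citet{Lloyd}; see \citet{XB} for
Wasserstein approximation with prescribed weights or locations.
Formula~\eqref{eq:parabola}, with $K$ written as an integrated quantile,
appears in the proof of Proposition~3.1 of \citet{FP}, where it is also
differentiated in $p$. For unconstrained optimal quantizers, it is classical
that the error is a difference of second moments, and that cell boundaries
carry no mass, because ties can be broken either way; see \citet{GG} and
\citet[Section~4]{GL}. The simplification here is to let the first fact prove
the second. The resulting identity \eqref{eq:key} also identifies the weight
of an arbitrary minimizer and yields the threshold equation.
\end{remark}

\subsection{Uniqueness}

Call $h:(0,\infty)\to[0,\infty)$ \emph{unimodal} if $\{h\ge\lambda\}$ is an
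interval, possibly empty, for every $\lambda>0$. Theorem~3.6 of \citet{FP}
assumes that $P^X$ has a density $f$ with $x^3f(x)$ strictly log-concave,
that $xf(x)\to0$ at the origin, and that $0$ is in the support. Log-concave
functions are unimodal, so that theorem follows from the next one and
Theorem~\ref{thm:main}~iii).

\begin{theorem}\label{thm:unique}
Let $X\ge0$ have a finite second moment and a density $f$ such that
$h(x)=x^3f(x)$ is unimodal. Then \eqref{eq:threshold} has exactly one
solution $a$, and $(2a,P(X>a))$ is the only optimal pair.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that any solution $a$ of
\eqref{eq:threshold} satisfies $g(t)<g(a)$ for all $t>0$, $t\ne a$. Write
$\Fbar(t)=P(X>t)$, so that $g(t)=t\int_t^\infty\Fbar$. By
\eqref{eq:threshold}, $c:=g(a)=a^2\Fbar(a)>0$. The continuous function
\[
u(t):=\Fbar(t)-\frac{c}{t^2}=\int_t^\infty\frac{h(x)-2c}{x^3}\,dx,
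\qquad t>0,
\]
satisfies $u(a)=0$, $\int_a^\infty u=0$ and
\begin{equation}\label{eq:gap}
\frac{g(t)-c}{t}=\int_t^\infty u=-\int_a^t u.
\end{equation}

The interval $\{h\ge2c\}$ is non-empty because $u(a)=0$, and bounded because
$\int_0^\infty h(x)\,dx/x=\E[X^2]<\infty$. Let $\alpha\le\beta$ be its
endpoints. Then $u$ is strictly increasing on $(0,\alpha]$, non-increasing
between $\alpha$ and $\beta$, and negative on $[\beta,\infty)$. Since
$\int_a^\infty u=0$, the function $u$ is positive somewhere in $(a,\beta)$.
As $u(a)=0$, this forces $a<\alpha$. Hence $u(\alpha)>0>u(\beta)$, and if
$\gamma$ is the first zero of $u$ after $\alpha$,
\[
u<0\ \text{on }(0,a),\qquad u>0\ \text{on }(a,\gamma),\qquad
u\le0\ \text{on }[\gamma,\infty).
\]
For $t<\gamma$, $t\ne a$, the last expression in \eqref{eq:gap} is negative.
For $t\ge\gamma$, the middle one is negative, since $u<0$ beyond $\beta$. In
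both cases $g(t)<c$.
\end{proof}

\begin{example}[Heavy tails]
For the Pareto law $\Fbar(x)=(1+x)^{-\theta}$ with $\theta>2$,
\[
(\ln h)'(x)=\frac{3-(\theta-2)x}{x(1+x)},
\]
so $h$ is unimodal. For a lognormal law, $\ln h$ is a concave quadratic
function of $\ln x$, so $h$ is again unimodal. Theorem~\ref{thm:unique}
applies to both. In neither case is $h$ log-concave, since it tends to zero
at infinity more slowly than any exponential.
\end{example}

\begin{remark}[On monopoly pricing and the cut criterion]
The function $g$ is the expected revenue of a seller who faces the random
demand $(X-a)_+$ at price $a$. In that setting, and for continuous
distribution functions, \citet{LM} obtain \eqref{eq:threshold} by
differentiating $g$. Their uniqueness criterion rests on the strict decrease
of $\E[X-a\mid X>a]/a$. The proof above instead compares $\Fbar$ with the
tail $c/t^2$, for which $g$ would be constant. This tail is the analogue of
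the equal-revenue distribution of auction theory. Comparing integrated tails
through the sign changes of their difference is the classical cut argument
of \citet{KN}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a loss $X\ge0$ with $0<\E[X^2]<\infty$, the optimal thresholds are the
maximizers of $a\,\E[(X-a)_+]$, and their properties all follow from the
identity $a^2p=M$. Atoms need no separate treatment. When $X$ has a density
with $x^3f(x)$ unimodal, the threshold equation is sufficient as well as
necessary, and it has a single solution. In general, as
Example~\ref{ex:two} shows, its solutions still have to be ranked by the
value of $g$.

\begin{thebibliography}{9}

\bibitem[Bonollo et al.(2025)]{BGMO}
M.~Bonollo, M.~Grasselli, G.~Mori and H.~N.~Oz (2025).
Informative risk measures in the banking industry: a proposal based on the
magnitude-propensity approach. arXiv:2511.21556.

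\bibitem[Faugeras and Pag\`es(2021)]{FP}
O.~P.~Faugeras and G.~Pag\`es (2021).
Risk quantization by magnitude and propensity. arXiv:2105.13002.
Journal version: \emph{Insurance: Mathematics and Economics} 116 (2024),
134--147.

\bibitem[Gersho and Gray(1992)]{GG}
A.~Gersho and R.~M.~Gray (1992).
\emph{Vector Quantization and Signal Compression}. Kluwer.

\bibitem[Graf and Luschgy(2000)]{GL}
S.~Graf and H.~Luschgy (2000).
\emph{Foundations of Quantization for Probability Distributions}.
Lecture Notes in Mathematics 1730, Springer.

\bibitem[Karlin and Novikoff(1963)]{KN}
S.~Karlin and A.~Novikoff (1963).
Generalized convex inequalities.
\emph{Pacific Journal of Mathematics} 13, 1251--1279.

\bibitem[Leonardos and Melolidakis(2018)]{LM}
S.~Leonardos and C.~Melolidakis (2018).
A class of distributions for linear demand markets.
arXiv:1805.06327, revised 2020.

\bibitem[Lloyd(1982)]{Lloyd}
S.~P.~Lloyd (1982).
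Least squares quantization in PCM.
\emph{IEEE Transactions on Information Theory} 28, 129--137.

\bibitem[Nistor and Popescu(2026)]{NP}
M.-A.~Nistor and I.~Popescu (2026).
Two-regime risk summaries under convex loss: stability and computation.
arXiv:2610.08821.

\bibitem[Xu and Berger(2017)]{XB}
C.~Xu and A.~Berger (2017).
Best finite constrained approximations of one-dimensional probabilities.
arXiv:1704.07871.

\end{thebibliography}

\end{document}
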